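# The Limits of Orthogonal-Array Subsampling for Additive Models with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence-encouraging subsampling looks for a subsample that imitates a random orthogonal array (OA), so that each component of an additive model can be estimated as if it were the only one. We determine how many predictors this idea can support. The criterion is the worst-case pointwise mean squared error of a component, conditional on the design, for Gaussian errors and components with bounded second derivatives. For $n$ runs and $2\le p\le n^{4/5}$ predictors, the minimax risk of every random OA has order $n^{-4/5}+p^4n^{-16/5}$ with high probability. The univariate rate therefore survives exactly up to $p\asymp n^{3/5}$, and consistency is lost at $p\asymp n^{4/5}$. For $n^{3/5}\le p\le n^{4/5}$, the same lower bound holds simultaneously for all size-$n$ subsamples of $N\le\exp(p/\log^6n)$ i.i.d. data points whose successive conditional densities are bounded below. Conversely, $N\ge 2n^{1+p/4}$ uniform data points contain a subsample with strongly nonuniform margins that keeps the rate $n^{-4/5}$ up to $p=n^{4/5}$.

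## 1 Introduction

When a data set is too large to model in full, one may fit the model to a selected subsample. For nonparametric additive models, Zhang, Wang, Zhang and Wang (2023) proposed independence-encouraging subsampling (IES). They judge a design by its worst-case pointwise mean squared error given the predictors, and they recommend uniform, pairwise independent predictors. Their ideal design is a random OA, in which one point is drawn uniformly from each cell named by an orthogonal array. Their theory keeps the number $p$ of predictors fixed. Additive models are attractive mainly when $p$ is large, so it is natural to ask how far the recommendation extends and whether another subsample can do better.

For fixed $p$, a component can be estimated at the univariate rate (Stone, 1985; Horowitz, Klemelä and Mammen, 2006). Wahl (2014) and Gregory, Mammen and Wahl (2016) gave sufficient conditions for such oracle behavior when $p$ grows. The latter work covers sparse models with dependent predictors, and its asymptotic results allow $O(n^\gamma)$ nonzero components with $\gamma<1/2$. Abramovich and Lahav (2015) studied complete lattices, and Ferrere, Gamboa and Loubes (2026) studied unknown dependent random designs.

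Two other lines of work are close in spirit. Armstrong, Kolesár and Kwon (2020) analyzed worst-case bias, conditional on the design, in linear regression with many norm-bounded controls. In information-based complexity, i.i.d. points are known to lose at most logarithmic factors against optimal points for Sobolev classes in fixed dimension (Hinrichs et al., 2019; Krieg, Novak and Sonnleitner, 2022). To our knowledge, earlier work neither locates the point at which the conditional risk of an additive component leaves the univariate rate, nor bounds that risk beyond this point over all subsamples.

We obtain three results, all for $p\le n^{4/5}$.

1. We find the exact order of the conditional minimax risk of a random OA. It depends neither on the array nor on its number of levels, and it changes at $p\asymp n^{3/5}$.
2. Beyond this threshold, no subsample of $N\le\exp(p/\log^6n)$ data points improves on a random OA by more than a constant factor. This assumes i.i.d. data whose successive conditional densities are bounded below. It covers every selection rule and every estimator, whatever their computational cost.
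3. With sufficiently many data points, a subsample confined to narrow bands is better than a random OA by a factor as large as $n^{4/5}$. The same construction shows that the restriction on $\log N$ in the second result is optimal up to logarithmic factors.

Section 2 defines the risk. Section 3 treats random OAs, and Section 4 treats general subsamples. Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials below.

## 2 Minimax Risk of a Sampling Plan

Let $\mathcal X=(x_{ij})\in[0,1]^{n\times p}$ be a design with rows $\mathbf x_i$. We observe
$$
Y_i=m(\mathbf x_i)+\epsilon_i=\mu+\sum_{j=1}^p m_j(x_{ij})+\epsilon_i,\qquad i=1,\dots,n.
$$
Given $\mathcal X$, the errors are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed. Let $\mathcal M$ consist of the functions $m$ with $\mu\in\mathbb R$ and
$$
m_j\in C^2[0,1],\qquad \max_x|m_j''(x)|\le1,\qquad \int_0^1m_j=0,\qquad j=1,\dots,p .
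$$
Any other fixed bound on $m_j''$ reduces to this one by scaling. The additive version of the criterion of Zhang et al. (2023, Section 2) is
$$
R(\mathcal X)=\max_{j\le p}\ \sup_{x\in[0,1]}\ \inf_{\hat m_j(x)}\ \sup_{m\in\mathcal M}\ \mathrm E\big[\{\hat m_j(x)-m_j(x)\}^2\mid\mathcal X\big]. \tag{1}
$$
The infimum is over all estimators. Our upper bounds use linear estimators, so every result also holds for the minimax risk over linear smoothers.

A design cannot detect a regression function that vanishes at all of its points. Define
$$
\beta(\mathcal X)=\sup\big\{|m_j(x)|:\ j\le p,\ x\in[0,1],\ m\in\mathcal M,\ m(\mathbf x_1)=\dots=m(\mathbf x_n)=0\big\}.
$$
This quantity is unaffected by repeating design points.

We write $c,C$ for positive constants that depend at most on $\sigma$ and on the constant $\alpha$ in Assumption 1 below. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the stated ranges of the other parameters. The following bound is classical.

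**Lemma 1.** *Every design satisfies $R(\mathcal X)\ge\max\{cn^{-4/5},\ \beta(\mathcal X)^2\}$.*

## 3 The Risk of a Random OA

An $\mathrm{OA}(n,p,q,2)$ is an $n\times p$ array $(a_{ij})$ over $\{0,\dots,q-1\}$ in which every two columns contain each pair of symbols $n/q^2$ times. The associated *random OA* (Owen, 1992; Zhang et al., 2023) is
$$
X_{ij}=(a_{ij}+U_{ij})/q,
$$
where the $U_{ij}$ are independent and uniform on $[0,1]$. We allow $q=1$, which gives an i.i.d. uniform sample. The entries of a random OA are independent, and for Borel sets $A,B\subset[0,1]$,
$$
\frac1n\sum_{i=1}^nP(X_{ij}\in A,\ X_{ik}\in B)=|A|\,|B|,\qquad j\ne k. \tag{2}
$$

**Theorem 1.** *Let $2\le p\le n^{4/5}$, and let $\mathcal X$ be the random OA obtained from any $\mathrm{OA}(n,p,q,2)$ with $q\ge1$. With high probability,*
$$
c\,\big(n^{-4/5}+p^4n^{-16/5}\big)\le R(\mathcal X)\le C\,\big(n^{-4/5}+p^4n^{-16/5}\big).
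$$
*If $p\ge n^{3/5}$, then also $\beta(\mathcal X)\ge cp^2n^{-8/5}$ with high probability.*

In this range, a random OA thus attains the univariate rate if and only if $p=O(n^{3/5})$. At $p=\lfloor n^{4/5}\rfloor$ its risk stays bounded away from zero, even if the responses contain no noise.

The exponent has a simple explanation. With $n$ observations, each component can be resolved on about $Q=n/p$ intervals. The unresolved parts of all the components have total squared $L^2$ norm of order $pQ^{-4}$. A bump of width $h$ in one component has height $h^2$ and squared norm $h^5$. The lower bound shows that the unresolved parts can cancel such a bump at every design point when $h^5$ is a small multiple of $pQ^{-4}$. This gives $h\asymp pn^{-4/5}$, which exceeds the usual bandwidth $n^{-1/5}$ when $p\gg n^{3/5}$.

The IES criterion depends on the data only through the cell memberships $\lfloor qx_{ij}\rfloor$. Suppose that the full data are uniform and that ties are broken without using positions inside cells. Whenever IES attains an exact OA, its output is a random OA conditionally on the memberships, and Theorem 1 gives its risk. This remains true however large the full data set is.

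## 4 Limits of Subsampling

Let the full data have $N\ge n$ i.i.d. predictor vectors with density $f$ on $[0,1]^p$. A subsample $\mathcal X^*$ consists of any $n$ of these vectors.

**Assumption 1.** There is a constant $\alpha>0$ such that, for every $k\le p$, the conditional density of the $k$th predictor given the first $k-1$ predictors is at least $\alpha$ on $[0,1]$.

If $a_0\le f\le a_1$, as in Zhang et al. (2023), the assumption holds with $\alpha=a_0/a_1$. It also covers product densities and Markov chains whose factors are bounded below. Put $f_*=\inf f$. Assumption 1 implies $f_*\ge\alpha^p$.

### 4.1 A lower bound for all subsamples

**Theorem 2.** *Suppose that Assumption 1 holds, $n^{3/5}\le p\le n^{4/5}$, and $N\le\exp(p/\log^6n)$. For all sufficiently large $n$, with probability at least $1-e^{-n}$, every subsample $\mathcal X^*$ of size $n$ satisfies*
$$
\beta(\mathcal X^*)\ge cp^2n^{-8/5}\qquad\text{and}\qquad R(\mathcal X^*)\ge c^2p^4n^{-16/5}.
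$$

The difficulty is the number of subsamples, whose logarithm may be nearly $np$. We overcome it by considering about $p/\log^6n$ components together. A good subsample would supply a linearly independent estimator for each of them, and all these estimators would be nearly unbiased with respect to the other components. We show that this joint event is rare enough for a union bound.

### 4.2 Banded subsampling

If the points of an OA are placed at the cell centers, all other components cancel exactly from any contrast between the levels of one predictor. This suggests selecting points close to the centers.

Put $\bar p=\max(p,n^{3/5})$ and $Q=\lfloor\kappa n/\bar p\rfloor$, where $\kappa$ is the small absolute constant of Lemma S2. For $0<\tau\le1$, let $E_\tau$ be the union of the $Q$ intervals of length $\tau/Q$ centered at $(b+1/2)/Q$, $b=0,\dots,Q-1$. Accept each data point $\mathbf x$ independently with probability
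$$
\mathbf 1(\mathbf x\in E_\tau^p)\,f_*/f(\mathbf x).
$$
The *banded subsample* consists of the first $n$ accepted points. The rule uses $f$. For uniform data it simply keeps points whose coordinates all lie in the bands.

**Theorem 3.** *Let $2\le p\le n^{4/5}$, $0<\tau\le1$, and $Nf_*\tau^p\ge2n$. With high probability, the banded subsample exists and satisfies*
$$
R(\mathcal X^*)\le C\big(n^{-4/5}+\tau^{16/5}p^4n^{-16/5}\big).
$$

**Corollary 1.** *Suppose that Assumption 1 holds and $n^{3/5}\le p\le n^{4/5}$. Let $R^*$ be the smallest risk of a subsample of size $n$.*

1. *If $2n/f_*\le N\le\exp(p/\log^6n)$, then $R^*\asymp p^4n^{-16/5}$ with high probability.*
2. *If $p/n^{3/5}\to\infty$ and $(\log N)/p\to\infty$, then $R^*=o_P(p^4n^{-16/5})$.*
3. *If $N\ge2n^{1+p/4}/f_*$, then $R^*\asymp n^{-4/5}$ with high probability.*

For comparison, the fixed-$p$ theory of IES assumes that $N$ grows faster than $n^{p/2}$. Take uniform data of that size and $p=\lfloor n^{4/5}\rfloor$. A random OA has risk of constant order, whereas the banded subsample with $\tau=n^{-1/4}$ has risk of order $n^{-4/5}$. Each margin of the better subsample is confined to a set of measure $n^{-1/4}$.

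## 5 Discussion

Uniformity and pairwise independence make a random OA rate-optimal for (1) up to $p\asymp n^{3/5}$. Between $n^{3/5}$ and $n^{4/5}$, its risk is governed by the positions of the points inside their cells, which the IES criterion does not see. Selecting these positions can restore the univariate rate. Under Assumption 1, however, any gain beyond a constant factor requires a data set of nearly exponential size in $p$. Banded subsampling serves to establish this sharpness and is not a practical proposal.

The order of operations in (1) matters. As in Zhang et al. (2023), the supremum over regression functions is taken for the realized design, and our least favorable functions depend on that design. We claim no such lower bound when the regression function is fixed first and the risk is averaged over designs. We also leave open whether the dependence on $N$ given by Theorem 3 is optimal between the regimes in parts 1 and 3 of Corollary 1.

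## Supplementary Materials: Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_1$ for the sum of the absolute values of the entries. The *$Q$-cells* are the intervals $[b/Q,(b+1)/Q)$, $0\le b<Q$, with the last one closed. Throughout, $n$ is sufficiently large.

We use the following tail bound twice. Let $\xi_1,\dots,\xi_k$ be independent. Suppose that each is a sum of at most $p$ independent centered variables, each ranging over an interval of length at most 2. Hoeffding's lemma gives $\mathrm Ee^{\xi_i^2/(4p)}\le\sqrt2$, so
$$
P\Big\{\sum_{i\le k}\xi_i^2>4p(k+u)\Big\}\le e^{-u},\qquad u\ge0. \tag{S1}
$$

Let $\phi(u)=\sin^3(2\pi u)$ on $[0,1]$ and $\phi(u)=0$ elsewhere. Then $\phi\in C^2(\mathbb R)$, $\phi(1/4)=1$, $\phi(1-u)=-\phi(u)$, and $|\phi''|\le L:=12\pi^2$. Put $\phi_{Q,b}(x)=\phi(Qx-b)$. Every function $\sum_bt_b\phi_{Q,b}/(LQ^2)$ with $|t_b|\le1$ is an admissible component.

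### S.1 Proof of Lemma 1 and a duality lemma

*Proof of Lemma 1.* If $m$ vanishes on the design, then $m$ and $-m$ give the same distribution of responses. Hence $R\ge\beta^2$.

Next, let $Q=\lceil n^{1/5}\rceil$. Some $Q$-cell, with index $b$, contains at most $n/Q$ entries of the first column. The function $m(\mathbf x)=\phi_{Q,b}(x_1)/(LQ^2)$ satisfies $\sum_im(\mathbf x_i)^2\le1$. The Kullback–Leibler divergence between the models $m$ and $-m$ is therefore at most $2/\sigma^2$. Le Cam's two-point bound gives $R\ge cQ^{-4}$. ∎

For the remaining lower bounds, assume $n^{3/5}\le p\le n^{4/5}$ and put
$$
H=\lceil n^{4/5}/p\rceil,\qquad p'=\lfloor p/2\rfloor .
$$
Let $J$ index the last $p'$ columns. Let $\Phi_Q$ be the matrix with rows indexed by $i$, columns indexed by $(k,b)\in J\times\{0,\dots,Q-1\}$, and entries $\phi_{Q,b}(x_{ik})$. Each of its rows has squared norm at most $p'$.

To prove $\beta\ge cp^2n^{-8/5}$, we may assume $\beta\le1/(2LH^2)$, because $H\le2n^{4/5}/p$. It then suffices to show that
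$$
\beta\ge c\,p\,Q^{-3/2}(H/n)^{1/2}\qquad\text{for some }Q\le Cn/p. \tag{S2}
$$
The next lemma is a form of the standard duality of optimal recovery; see Donoho (1994).

**Lemma S1.** *Let $1\le r\le p/2$ and $b_1,\dots,b_r\in\{0,\dots,H-1\}$, and put $\Psi=(\phi_{H,b_j}(x_{ij}))_{i\le n,\,j\le r}$. If $\beta=\beta(\mathcal X)\le1/(2LH^2)$, there is $W\in\mathbb R^{n\times r}$ such that*
$$
\Psi^\top W=I_r,\qquad |\Phi_Q^\top W|_1\le2L\beta rQ^2\quad\text{for all }Q\le n.
$$

*Proof.* Let $\mathcal K\subset\mathcal M$ be the convex hull of the functions
$$
\frac1{LH^2}\sum_{j\le r}\pm\phi_{H,b_j}(x_j)\qquad\text{and}\qquad\frac1{LQ^2}\sum_{k\in J}\sum_{b<Q}\pm\phi_{Q,b}(x_k),\quad Q\le n,
$$
over all choices of signs. This is a symmetric polytope. Fix $j\le r$ and let $t_j=(b_j+1/4)/H$. The maximum of $m_j(t_j)$ over the $m\in\mathcal K$ that vanish on the design is at most $\beta$. Linear programming duality and symmetry give $w_j\in\mathbb R^n$ with
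$$
\Big|\sum_iw_{ij}m(\mathbf x_i)-m_j(t_j)\Big|\le\beta\qquad\text{for all }m\in\mathcal K .
$$
Maximizing over signs yields $|\Psi^\top w_j-e_j|_1\le L\beta H^2\le1/2$ and $|\Phi_Q^\top w_j|_1\le L\beta Q^2$.

Let $W_0=(w_1,\dots,w_r)$. By the Neumann series, $\Psi^\top W_0$ is invertible and each column of its inverse has $\ell_1$ norm at most 2. Take $W=W_0(\Psi^\top W_0)^{-1}$. ∎

### S.2 Proof of Theorem 1

We prove the upper bound in a form that also gives Theorem 3. Let $(Z_{ij})$ be a random OA with $2\le p\le n^{4/5}$. Put $Q=\lfloor\kappa n/\bar p\rfloor$ and $d=\bar pQ\le\kappa n$, where $\kappa\le1/2$.

Let $g(z)\in\mathbb R^{2Q-1}$ list an orthonormal basis of the functions that have integral zero and are affine on each $Q$-cell. Then $\|g(z)\|^2\le4Q$. Let $G=(G_0,G_1,\dots,G_p)$, where $G_0$ is a column of ones and $G_j$ has rows $g(Z_{ij})^\top$. By (2), $\mathrm EG^\top G=nI$.

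We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2), applied to a self-adjoint dilation. Let $S$ be a sum of independent centered matrices with at most $n$ rows and $n$ columns, each summand having norm at most $u$. Suppose that
$$
\|\mathrm ESS^\top\|\le s^2,\qquad \|\mathrm ES^\top S\|\le s^2,\qquad \mathrm E\langle S,B\rangle^2\le u^2\|B\|_F^2\ \text{ for all }B.
$$
Then for $t\ge1$, with probability at least $1-Cne^{-t}$,
$$
\|S\|\le2s+C\{u^{1/2}s^{1/2}(\log n)^{3/4}+u^{1/3}s^{2/3}t^{2/3}+ut\}. \tag{S3}
$$

**Lemma S2.** *If $\kappa$ is a sufficiently small absolute constant, then $G^\top G\succeq nI/2$ with high probability.*

*Proof.* Write $G=M+\Delta$ with $M=\mathrm EG$. Since $M^\top M\preceq\mathrm EG^\top G$, we have $\|M\|\le\sqrt n$. A subscript $I\subset\{0,\dots,p\}$ selects blocks of columns.

Let $A$ be deterministic, with $n$ rows $A_i^\top$ of norm at most $\gamma$ and with at most $n$ columns. We claim that, with probability at least $1-n^{-4}$,
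$$
\|A^\top\Delta_I\|\le C(\|A\|\sqrt d+\gamma\sqrt n). \tag{S4}
$$
Write $S=A^\top\Delta_I=\sum_{i,j}A_i\delta_{ij}^\top$, where $\delta_{ij}$ is $g(Z_{ij})-\mathrm Eg(Z_{ij})$ placed in block $j\in I\setminus\{0\}$. The summands are independent and have norm at most $4\|A\|\sqrt Q$. Since $\mathrm E\|\delta_{ij}\|^2\le4Q$ and $\sum_{i,j}\mathrm E\delta_{ij}\delta_{ij}^\top\preceq nI$,
$$
\|\mathrm ESS^\top\|\le4d\|A\|^2,\qquad \|\mathrm ES^\top S\|\le\gamma^2n,\qquad \mathrm E\langle S,B\rangle^2\le4Q\|A\|^2\|B\|_F^2 .
$$
Apply (S3) with $s=2\|A\|\sqrt d+\gamma\sqrt n$, $u=4\|A\|\sqrt Q$ and $t=6\log n$. As $u\le2sn^{-3/10}$, this proves (S4).

Fix $I$. Taking $A=I_n$ gives $\|G_I\|\le C\sqrt n$. Independence gives $M_I^\top M_{I^c}=\mathrm EG_I^\top G_{I^c}=0$, and so
$$
G_I^\top G_{I^c}=G_I^\top\Delta_{I^c}+\Delta_I^\top M_{I^c}.
$$
The rows of $G$ and $M$ have squared norm at most $5d$. Apply (S4) with $A=G_I$, conditionally on $G_I$, and with $A=M_{I^c}$. We obtain $\|G_I^\top G_{I^c}\|\le C\sqrt\kappa\,n$ with probability at least $1-3n^{-4}$. This norm never exceeds $\|G\|_F^2\le5n^2$.

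The off-diagonal-block part of $G^\top G$ is four times the average, over all $I$, of $G_I^\top G_{I^c}$ padded with zeros. By Markov's inequality, its norm is at most $C\sqrt\kappa\,n+o_P(1)$. For the diagonal blocks, the matrix Bernstein inequality and a union bound give
$$
\max_j\|G_j^\top G_j-nI\|=O_P(\sqrt{nQ\log n})=o_P(n).
$$
The lemma follows for small $\kappa$. ∎

Let $c_b$ be the center of the $b$th $Q$-cell, and define $T(z)=c_b+\tau(z-c_b)$ on that cell.

**Lemma S3.** *For $0<\tau\le1$, the design $\mathcal X=(T(Z_{ij}))$ satisfies $R(\mathcal X)\le C(n^{-4/5}+\tau^{16/5}p^4n^{-16/5})$ with high probability.*

*Proof.* Put $\tilde m_j=m_j\circ T$. On each $Q$-cell, $|\tilde m_j''|\le\tau^2$. Let $P_l$ be the $L^2$ projection onto the functions that are affine on each $2^lQ$-cell. Write $P_0\tilde m_j=\int\tilde m_j+\vartheta_j^\top g$. Absorbing the constants into the intercept gives
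$$
Y=G\vartheta+\rho+\epsilon,\qquad \rho_i=\sum_j(\tilde m_j-P_0\tilde m_j)(Z_{ij}).
$$

*Step 1: the remainder.* We show that, with high probability,
$$
\sup_{m\in\mathcal M}\|\rho\|^2\le C\tau^4npQ^{-4}. \tag{S5}
$$
The series $\tilde m_j-P_0\tilde m_j=\sum_{l\ge0}(P_{l+1}-P_l)\tilde m_j$ converges uniformly. On each $2^lQ$-cell, its $l$th term is a combination of two fixed orthogonal functions with integral zero and supremum norm one. Because $P_{l+1}-P_l$ annihilates affine functions, Taylor's formula bounds the coefficients by $C\tau^2(2^lQ)^{-2}$.

By convexity, it suffices to consider the $2^{2^{l+1}pQ}\le\exp(2^{l+1}n)$ vertices of this cube of coefficients. After rescaling, a vertex gives a vector $\xi$ with $\xi_i=\sum_j\zeta_j(Z_{ij})$, where $|\zeta_j|\le1$ and $\int\zeta_j=0$. By (2), $\|\mathrm E\xi\|^2\le\mathrm E\|\xi\|^2\le np$.

Apply (S1) to $\xi-\mathrm E\xi$ with $u=3\cdot2^ln$. Outside an event of probability $\exp(-2^ln)$, all vertices at level $l$ satisfy $\|\xi\|\le C\sqrt{2^lnp}$. Summing the bounds $C\tau^2(2^lQ)^{-2}\sqrt{2^lnp}$ over $l$ proves (S5).

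*Step 2: the estimator.* Put $h=\frac14\max\{n^{-1/5},\tau^{4/5}\bar pn^{-4/5}\}\le1/4$. Given $x$, choose two adjacent intervals $I_1,I_2$, each made of $\lceil hQ\rceil$ cells, whose union contains $x$. Express $x$ as an affine combination of their midpoints, with weights $\lambda_1,\lambda_2$. Then $|\lambda_1|,|\lambda_2|\le3/2$. Put
$$
K_x=\lambda_1\mathbf 1_{I_1}/|I_1|+\lambda_2\mathbf 1_{I_2}/|I_2|.
$$
The averages of $m_j$ and $\tilde m_j$ over cell $b$ are both $m_j(c_b)+O(Q^{-2})$. In particular, $\int\tilde m_j=O(Q^{-2})$. Consequently,
$$
\ell^\top\vartheta:=\int K_x\,\vartheta_j^\top g=m_j(x)+O(h^2+Q^{-2}),\qquad \|\ell\|^2\le\int K_x^2\le C/h .
$$
Estimate $m_j(x)$ by $w^\top Y$ with $w=G(G^\top G)^{-1}\ell$. Lemma S2 gives $\|w\|^2\le C/(nh)$. Since $w^\top Y=\ell^\top\vartheta+w^\top\rho+w^\top\epsilon$, the mean squared error is at most
$$
C\Big\{h^4+Q^{-4}+\frac{\sigma^2}{nh}+\frac{\tau^4pQ^{-4}}h\Big\}\le Ch^4 ,
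$$
uniformly in $j$, $x$ and $m$. Here we used $Q^{-1}\le C\bar p/n\le Cn^{-1/5}$. This is the asserted bound. ∎

*Proof of Theorem 1.* The upper bound is Lemma S3 with $\tau=1$. By Lemma 1, it remains to prove (S2) when $p\ge n^{3/5}$. The argument adapts to this sparse matrix the phenomenon of Kashin (1977), that a random image of a cube contains a large ball.

Rao's inequality $n\ge1+p(q-1)$ (Hedayat, Sloane and Stufken, 1999) gives $q\le2n/p$. For a large absolute constant $K$, choose a multiple $Q$ of $q$ with $Kn/p\le Q\le(K+2)n/p$. For $k\in J$, let $I_{kb}$ be the set of $i$ for which $X_{ik}$ lies in the $b$th $Q$-cell. Write
$$
\phi_{Q,b}(X_{ik})=\mathbf 1(i\in I_{kb})\,s_{ik}t_{ik},\qquad s_{ik}=\pm1,\quad 0\le t_{ik}\le1 .
$$
Since $q$ divides $Q$, the relative position of $X_{ik}$ in its $Q$-cell is uniform and independent of the cell. By the antisymmetry of $\phi$, the $s_{ik}$ are independent fair signs given the sets $I_{kb}$, the magnitudes $t_{ik}$ and the first column.

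Put $\psi_i=\phi_{H,0}(X_{i1})$. We have $n/(QH)\ge cn^{2/5}$. By (2) and Chernoff's bound, with high probability, for all $i,k,b$,
$$
|I_{kb}|\le\frac{2n}Q,\qquad \sum_{i\in I_{kb}}\psi_i^2\le\frac{2n}{QH},\qquad t_i:=\sum_{k\in J}t_{ik}\ge cp. \tag{S6}
$$
The last constant does not depend on $K$. Condition on everything except the signs, and assume (S6). Define the norm
$$
\|w\|_\circ=\sum_{k,b}\Big(\sum_{i\in I_{kb}}w_i^2t_{ik}^2\Big)^{1/2}.
$$
For any $y\in\mathbb R^n$, the Cauchy–Schwarz inequality gives
$$
|\langle w,y\rangle|=\Big|\sum_{k,b}\sum_{i\in I_{kb}}w_it_{ik}\frac{y_i}{t_i}\Big|\le\frac Cp\,\|w\|_\circ\max_{k,b}\|y_{I_{kb}}\|. \tag{S7}
$$

Let $F(w)=|\Phi_Q^\top w|_1$. Khintchine's inequality gives $\mathrm EF(w)\ge\|w\|_\circ/\sqrt2$. The columns of $\Phi_Q$ involve disjoint sets of signs, so they are independent and symmetric. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $k_0=\log n$,
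$$
\Big\|\sup_{\|w\|_\circ\le1}|F(w)-\mathrm EF(w)|\Big\|_{L^{k_0}}\le4\Big\|\sup_{\|w\|_\circ\le1}|\langle w,\xi\rangle|\Big\|_{L^{k_0}},\qquad \xi_i=\sum_{k\in J}s_{ik}t_{ik}.
$$
By (S7), (S1) and a union bound over the at most $n^2$ sets $I_{kb}$, the right side is at most
$$
\frac Cp\sqrt{p\,(n/Q+\log n)}\le\frac{C'}{\sqrt K},
$$
with $C'$ absolute. Choose $K$ so that $eC'/\sqrt K\le1/5$. By Markov's inequality, with probability at least $1-1/n$ we have $F(w)\ge\|w\|_\circ/2$ for all $w$.

Take the vector $w$ from Lemma S1 with $r=1$ and $b_1=0$. By (S6) and (S7),
$$
1=\langle w,\psi\rangle\le\frac Cp\sqrt{\frac n{QH}}\,F(w)\le\frac Cp\sqrt{\frac n{QH}}\,\beta Q^2 .
$$
This is (S2). ∎

### S.3 Proof of Theorem 2

In this subsection $\Phi_Q$ is formed from all $N$ data points. We use two classical facts.

- *Lewis's theorem* (Lewis, 1978). If $W$ has $r$ columns and rank $r$, there is an invertible $A$ such that the nonzero rows $v_i^\top$ of $WA$ satisfy $\sum_iv_iv_i^\top/\|v_i\|=I_r$.
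- *The geometric Brascamp–Lieb inequality* (Ball, 1989), in Gaussian form. Suppose that unit vectors $u_i$ and weights $\omega_i>0$ satisfy $\sum_i\omega_iu_iu_i^\top=I_d$. For $\xi\sim N(0,I_d)$ and measurable $F\ge0$, we have $\mathrm E\prod_iF(\langle\xi,u_i\rangle)^{\omega_i}\le\{\mathrm EF(\xi_1)\}^d$.

The next lemma combines characteristic functions with the Brascamp–Lieb inequality, a method used for small-ball bounds by Rudelson and Vershynin (2015).

**Lemma S4.** *Under Assumption 1, there is $c_0=c_0(\alpha)>0$ with the following property. Let $M\in\mathbb R^{N\times d}$ be deterministic with rows $y_i^\top$, and suppose that $\sum_{i\in I}y_iy_i^\top\succeq\zeta^2I_d$ for some index set $I$ and some $\zeta>0$. Suppose also that either $Q=1$ or $\max_{i\in I}\|y_i\|^2\le\zeta^2/Q$. Then, for every deterministic $S\in\mathbb R^{p'Q\times d}$,*
$$
P\{\|\Phi_Q^\top M-S\|_F^2\le c_0\zeta^2p'd\}\le\exp(-c_0p'Qd/2).
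$$

*Proof.* Multiply $M$ and $S$ on the right by $(\sum_{i\in I}y_iy_i^\top)^{-1/2}$, whose norm is at most $1/\zeta$. We may thus assume that $\zeta=1$, $\sum_{i\in I}y_iy_i^\top=I_d$, and $0<\|y_i\|^2\le1/Q$ for $i\in I$. The last upper bound is automatic when $Q=1$.

For uniform $U$, the variable $\phi(U)$ is bounded and has a density. Hence
$$
|\mathrm Ee^{\mathrm it\phi(U)}|\le1-c\min(1,t^2),\qquad t\in\mathbb R. \tag{S8}
$$
Fix $k\in J$ and condition on all earlier columns of the data. The entries $X_{ik}$ are then independent, and the law of each is a mixture that gives weight $\alpha$ to the uniform law.

Let $D_k$ be the $Q\times d$ block of $\Phi_Q^\top M-S$ belonging to column $k$. Let $\xi^{(0)},\dots,\xi^{(Q-1)}$ be independent $N(0,I_d)$ vectors. The Gaussian Fourier identity gives
$$
\mathrm E\,e^{-Q\|D_k\|_F^2/2}\le\mathrm E_\xi\prod_{i\in I}\Big|\mathrm E\exp\Big\{\mathrm i\sqrt Q\sum_b\langle\xi^{(b)},y_i\rangle\phi_{Q,b}(X_{ik})\Big\}\Big|.
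$$
The shift $S$ and the rows outside $I$ contribute factors of modulus at most one, which we have dropped. By (S8), the $i$th factor is at most
$$
1-\frac{c\alpha}Q\sum_b\min\{1,Q\langle\xi^{(b)},y_i\rangle^2\}\le\prod_bF\Big(\frac{\langle\xi^{(b)},y_i\rangle}{\|y_i\|}\Big)^{\|y_i\|^2},
$$
where $F(t)=\exp\{-c\alpha\min(1,t^2)\}$. The inequality uses $\|y_i\|^2\le1/Q$.

Define $c_0>0$ by $e^{-c_0}=\mathrm EF(\xi_1)$ with $\xi_1\sim N(0,1)$. Applying the Brascamp–Lieb inequality for each $b$ bounds the conditional expectation by $e^{-c_0Qd}$. Iterating over $k\in J$ gives
$$
\mathrm E\exp\{-Q\|\Phi_Q^\top M-S\|_F^2/2\}\le e^{-c_0p'Qd}.
$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* We first define an event that does not refer to any subsample. We then show that a subsample with small $\beta$ would contradict it. The discretization uses Maurey's sampling argument and random rounding, as in Livshyts (2021).

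Put $r=\lceil p/\log^6n\rceil$, so that $\log N\le r$. Let $\varepsilon_0>0$ be a small constant depending only on $\alpha$. For each integer $l$ with $0\le l\le\log_2n$, define
$$
\theta=\frac{2^lr}n,\qquad \nu=\frac18\max\Big\{\frac1{(l+1)^2},\frac1{\log n}\Big\},\qquad \delta=\varepsilon_0\nu^2,\qquad s=\frac r{\delta\theta},\qquad Q=\Big\lceil\frac s{\delta p'}\Big\rceil,
$$
$$
D=p'Qr,\qquad \gamma_1=\frac{\delta\theta}{\sqrt r},\qquad \gamma_2=\sqrt{\frac{\delta\theta H}{Qr}},\qquad \Lambda=p'\delta\theta r .
$$
These quantities are deterministic, and we suppress their dependence on $l$. The values of $\nu$ sum to less than $1/2$. Since $\delta\ge c(l+1)^{-4}$,
$$
Q\le1+\frac{n2^{-l}}{\delta^2p'}\le\frac{Cn}p\le n,\qquad \delta^{3/2}2^{l/2}\ge c. \tag{S9}
$$
Since $\nu\delta^2\ge c/\log^5n$, we also have
$$
Q=1\qquad\text{or}\qquad Q\theta\le\frac{2r}{\delta^2p'}\le\frac\nu{64}. \tag{S10}
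$$

*Step 1: the event.* Let $\mathcal T_l$ be the set of triples $(V',B',A')$ with the following properties.

- (a) $V'\in(\gamma_1\mathbb Z)^{N\times r}$ has at most $7s$ nonzero rows, and $|V'|_1\le7\gamma_1sr$.
- (b) The matrix $\sum_{i:\|v_i'\|\le2\theta}v_i'v_i'^\top$, formed from the rows of $V'$, has at least $\nu r/8$ eigenvalues that are at least $\theta\nu/16$.
- (c) $B'\in(\gamma_2\mathbb Z)^{p'Q\times r}$ and $|B'|_1\le7\delta\gamma_2D$.
- (d) $A'\in(n^{-3}\mathbb Z\cap[-n,n])^{r\times r}$.

For an integer $t$, at most $\binom{2k+t}t$ vectors of $\mathbb Z^k$ have $\ell_1$ norm at most $t$. Therefore
$$
\log|\mathcal T_l|\le C\big(s\log N+sr+\sqrt\delta\,D+r^2\log n\big)\le C'\sqrt{\varepsilon_0}\,\nu D,
$$
with $C'$ absolute. Here we used $\log N\le r$, $sr\le\delta D$, and $r\log n\le\sqrt\delta\,p'$.

Fix a triple. Let $\Pi$ have as its columns $d=\lceil\nu r/8\rceil$ orthonormal eigenvectors supplied by (b). Apply Lemma S4 with
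$$
M=V'\Pi,\qquad S=B'A'\Pi,\qquad \zeta^2=\theta\nu/16,\qquad I=\{i:\|v_i'\|\le2\theta\}.
$$
Its condition on the row norms follows from (S10). For small $\varepsilon_0$ we have $c_0\zeta^2p'd\ge c_0\Lambda/(128\varepsilon_0)\ge81\Lambda$. Hence
$$
P\{\|\Phi_Q^\top V'-B'A'\|_F^2\le81\Lambda\}\le\exp(-c_0\nu D/16).
$$
Take $\varepsilon_0$ small enough that $C'\sqrt{\varepsilon_0}\le c_0/32$. We have $\nu D\ge cp^2/\log^7n\gg n$. A union bound shows that, with probability at least $1-e^{-n}$,
$$
\|\Phi_Q^\top V'-B'A'\|_F>9\sqrt\Lambda\qquad\text{for all }l\text{ and all }(V',B',A')\in\mathcal T_l. \tag{S11}
$$
From now on, fix data that satisfy (S11).

*Step 2: normalizing the estimators.* Consider any subsample with $\beta\le1/(2LH^2)$. If $b_1,\dots,b_r$ are drawn independently and uniformly, the number of nonzero entries in a row of $\Psi$ is dominated by a $\mathrm{Binomial}(r,1/H)$ variable. Since $r/H\ge n^{1/3}$, Chernoff's bound shows that some choice makes every row $\psi_i^\top$ satisfy $\|\psi_i\|^2\le2r/H$.

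For this choice, take $W$ from Lemma S1. Extend $W$ and $\Psi$ by zero rows outside the subsample. By Lewis's theorem, there is $V=WA$ whose nonzero rows satisfy
$$
\sum_i\frac{v_iv_i^\top}{\|v_i\|}=I_r,\qquad\text{and hence}\qquad \sum_i\|v_i\|=r,\quad \|v_i\|\le1 .
$$
We have $A=\Psi^\top V$. The matrix with rows $v_i^\top/\|v_i\|^{1/2}$ has orthonormal columns, so
$$
\|A\|_F^2\le\sum_i\|v_i\|\,\|\psi_i\|^2\le2r^2/H. \tag{S12}
$$

The matrix $V$ has at most $n$ nonzero rows. Those of norm at most $r/(2n)$ contribute at most $r/2$ to $\sum_i\|v_i\|$. Since the values of $\nu$ sum to less than $1/2$, there is an $l$ for which $I_l=\{i:\theta/2<\|v_i\|\le\theta\}$ satisfies $\sum_{i\in I_l}\|v_i\|\ge\nu r$. Fix this $l$.

The matrix $\sum_{i\in I_l}v_iv_i^\top$ has norm at most $\theta$ and trace at least $\theta\nu r/2$. Thus the submatrix of $V$ with rows in $I_l$ satisfies
$$
\text{at least }\nu r/4\text{ singular values of }V_{I_l}\text{ are at least }\sqrt{\theta\nu}/2. \tag{S13}
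$$

*Step 3: rounding.* Put $B=\Phi_Q^\top W$, so that $\Phi_Q^\top V=BA$. We claim that
$$
|B|_1>\delta\gamma_2D. \tag{S14}
$$
Suppose otherwise. We construct a triple that violates (S11). To *round* a number to $\gamma\mathbb Z$ means to replace it at random by one of the two adjacent grid points, preserving its mean. This also preserves its expected absolute value, and it leaves zero unchanged.

Treat the rows of $V$ independently. If $0<\|v_i\|<\delta\theta$, replace $v_i$ by $\delta\theta v_i/\|v_i\|$ with probability $\|v_i\|/(\delta\theta)$, and by zero otherwise. Then round all entries of the resulting matrix independently to $\gamma_1\mathbb Z$, and call the result $V'$.

We have $\mathrm EV'=V$. Row $i$ survives the first operation with probability at most $\|v_i\|/(\delta\theta)$, and rounding moves it by at most $\delta\theta$. Hence $\mathrm E\|v_i'-v_i\|^2\le2\delta\theta\|v_i\|$. It follows that
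$$
\mathrm E\,\#\{i:v_i'\ne0\}\le s,\qquad \mathrm E|V'|_1=|V|_1\le r^{3/2}=\gamma_1sr,
$$
$$
\mathrm E\|V'-V\|_F^2\le2\delta\theta r,\qquad \mathrm E\|\Phi_Q^\top(V'-V)\|_F^2\le2\Lambda .
$$
The last bound holds because the rows of $V'-V$ are independent and centered, and the rows of $\Phi_Q$ have squared norm at most $p'$.

Round the entries of $B$ independently to $\gamma_2\mathbb Z$, obtaining $B'$. By the failure of (S14) and by (S12),
$$
\mathrm E|B'|_1\le\delta\gamma_2D,\qquad \mathrm E\|(B'-B)A\|_F^2\le p'Q\gamma_2^2\|A\|_F^2\le2\Lambda .
$$
By Markov's inequality, there is an outcome in which each of these six random quantities is at most seven times its stated bound. Fix such an outcome. Properties (a) and (c) hold.

For (b), note that $\|v_i'\|\le2\theta$ for $i\in I_l$. By Mirsky's inequality, the squared differences between the ordered singular values of $V_{I_l}$ and $V'_{I_l}$ sum to at most $14\delta\theta r$. Among the singular values in (S13), the number that fall below $\sqrt{\theta\nu}/4$ is therefore at most $224\varepsilon_0\nu r\le\nu r/8$, for small $\varepsilon_0$. This proves (b).

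Finally, obtain $A'$ by moving each entry of $A$ to a nearest point of $n^{-3}\mathbb Z$. Property (d) follows from (S12). Since $|B'|_1\le\gamma_2D$,
$$
\|B'(A-A')\|_F^2\le(\gamma_2D)^2r^2n^{-6}=\Lambda\,p'QHr^2n^{-6}\le\Lambda .
$$
Thus $(V',B',A')\in\mathcal T_l$. The identity
$$
\Phi_Q^\top V'-B'A'=\Phi_Q^\top(V'-V)+(B-B')A+B'(A-A')
$$
bounds the Frobenius norm of its left side by $(2\sqrt{14}+1)\sqrt\Lambda<9\sqrt\Lambda$. This contradicts (S11) and proves (S14).

*Step 4: conclusion.* Combining (S14) with Lemma S1 gives
$$
2L\beta rQ^2>\delta\gamma_2D=\delta^{3/2}2^{l/2}\,p'r\sqrt{QH/n}.
$$
By (S9), this implies (S2). The subsample was arbitrary, and Lemma 1 converts the bound on $\beta$ into the bound on $R$. ∎

### S.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Each data point is accepted with probability $f_*\tau^p$. Since $Nf_*\tau^p\ge2n$, Chernoff's bound shows that at least $n$ points are accepted with high probability. Given the set of accepted indices, the accepted points are i.i.d. uniform on $E_\tau^p$. The first $n$ of them have the law of $(T(Z_{ij}))$, where $(Z_{ij})$ is a random OA with $q=1$. Apply Lemma S3. ∎

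*Proof of Corollary 1.* Part 1 follows from Theorem 2 and from Theorem 3 with $\tau=1$. For part 2, take $\tau=\{2n/(Nf_*)\}^{1/p}$, which tends to zero because $f_*\ge\alpha^p$. Also $n^{-4/5}=o(p^4n^{-16/5})$ in this case. For part 3, take $\tau=n^{-1/4}$ and use Lemma 1 for the lower bound. ∎

## References

Abramovich, F. and Lahav, T. (2015). Sparse additive regression on a regular lattice. *J. R. Stat. Soc. B* 77.

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

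Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gregory, K., Mammen, E. and Wahl, M. (2016). Statistical inference in sparse high-dimensional additive models. arXiv:1603.07632.

Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999). *Orthogonal Arrays: Theory and Applications*. Springer.

Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2019). On the power of random information. arXiv:1903.00681.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.

Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* 91.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

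Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145.

Owen, A. B. (1992). Orthogonal arrays for computer experiments, integration and visualization. *Statist. Sinica* 2.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhang, Y., Wang, L., Zhang, X. and Wang, H. (2023). Independence-encouraging subsampling for nonparametric additive models. arXiv:2302.13441.
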